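\documentclass{article}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\arctanh}{arctanh}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\title{\textbf{A Short Proof of the Correspondence Between\\ Ising Machines and Neural Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Moore proved that a trained shallow $\tanh$ network can be run on an Ising machine: once the couplings and fields of the output layer are multiplied by a small factor $\delta$, the average output spins have the same signs as the outputs of the network. The original proof passes through mean field theory and a free energy expansion. This paper proves the same theorem in a few lines, by differentiating one finite sum at $\delta=0$. It also shortens the proof of the companion theorem on deep sign networks. Finally, it gives an explicit range of admissible $\delta$, with a constant that cannot be improved.
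\end{abstract}

\section{Introduction}

An Ising machine is a physical device whose spins settle into the Boltzmann distribution of a programmable quadratic energy. A feed-forward neural network is a rather different object. Its neurons take real values and pass information in one direction, whereas spins are binary and every coupling acts both ways. It is therefore not obvious that the weights of a trained network are of any use for programming such a device.

Moore \cite{moore} showed that they are. If the weights of a shallow $\tanh$ network are copied into an Ising Hamiltonian, and the last layer is weakened sufficiently, then the Boolean function learned by the network can be read off from the signs of the spin averages. The purpose of this paper is to give a direct and elementary proof of that fact.

\subsection{Main Results}

The main contribution is a new proof of \cite[Theorem 5.1]{moore}, stated here as Theorem~\ref{thm:main} with the same hypotheses and conclusion. The original argument compares both the network and the spin system to a third object, the solution of the naive mean field equations, and needs four lemmas to control the two comparisons. The proof in Section~\ref{sec:proof} needs no lemmas and no outside results. It uses independence, linearity of expectation, and the definition of the derivative.

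The idea is to start from the system in which the scaling factor $\delta$ of the last layer is zero. There all the free spins are independent, so everything can be computed exactly. Each output average vanishes at $\delta=0$, and its derivative there is the pre-activation of the corresponding output neuron. This determines its sign for small $\delta>0$.

Two supplements follow, and the main proof depends on neither. Section~\ref{sec:deep} proves Moore's second theorem, on deep sign networks, by flipping a single spin. Section~\ref{sec:practical} addresses the question, raised in \cite[Section 8]{moore}, of how to choose $\delta$. It gives an explicit sufficient condition and a lower bound on the size of the output averages.

\subsection{Other Work}

The notion of solution, the correspondence, and both theorems are due to Moore \cite{moore}, whose proof of Theorem~\ref{thm:main} is the only earlier one known to us. Its central tool is the expansion of Plefka \cite{plefka} and of Georges and Yedidia \cite{gy}, which perturbs a system of independent spins while holding the magnetizations fixed. We perturb around independent spins too, but we differentiate the observable itself and impose no constraint on the magnetizations. This is the standard linear response calculation of statistical mechanics. What is contributed here is the observation that it proves the whole theorem.

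The relationship between Boltzmann machines and feed-forward networks has a long history. Hopfield \cite{hopfield} related the two models and their learning rules for simple layered networks. Yair and Gersho \cite{yg} converted a class of Boltzmann machines into equivalent deterministic networks by summing over the hidden units. That summation is now routine (see for instance \cite{martens} and \cite[Appendix J]{amico}), and we borrow it in Section~\ref{sec:practical}. Expansions in a weak feedback parameter appear, for deterministic layered networks, in the work of Xie and Seung \cite{xs}.

Two other papers are especially close. Goel, Klivans and Koehler \cite{gkk} express the mean of one visible spin of a restricted Boltzmann machine, given all the other visible spins, as a two-layer network, and they recover $\tanh$ networks in a limit of infinitely many hidden spins. For a single output, Theorem~\ref{thm:main} could also be obtained by expanding their formula. In Moore's setting the hidden layer is fixed and many outputs fluctuate together. Mont\'ufar, Ay and Ghazi-Zahedi \cite{mag} show that conditional restricted Boltzmann machines approximate networks with one hidden layer of threshold units, which is a shallow precursor of Theorem~\ref{thm:deep}.

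\section{Computing with the Ising Model}

We recall the definitions of \cite[Section 2]{moore}. Let $\Sigma=\{\pm1\}$. An \textit{Ising circuit} is a finite collection of $\Sigma$-valued spins, divided into inputs $X$, outputs $Y$ and hidden spins, together with a quadratic Hamiltonian $H$. When the inputs are held at $x$, the other spins follow the \textit{conditional Boltzmann distribution} at inverse temperature $\beta>0$. This gives each configuration $\sigma$ with input $x$ a probability proportional to $\exp(-\beta H(\sigma))$.

We write $\langle\,\cdot\mid X=x\rangle$ for averages under this distribution and $v\cdot w$ for the inner product. The functions $\tanh$ and $\sgn$ act on vectors entrywise. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum and $\|\cdot\|_1$ is the largest absolute column sum.

\begin{definition}[Solutions]
Let $f:\Sigma^{|X|}\to\Sigma^{|Y|}$. The pair $(H,\beta)$ \textit{implements $f$ in the high-temperature sense} if $\sgn\langle Y\mid X=x\rangle=f(x)$ for every $x$. The Hamiltonian $H$ \textit{implements $f$ in the zero-temperature sense} if $\mathbb{P}[Y=f(x)\mid X=x]\to1$ as $\beta\to\infty$ for every $x$.
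\end{definition}

\section{From Neural Networks to Ising Circuits}

Consider a feed-forward network with layer sizes $M_0,\dots,M_L$, weights $W^{(\ell)}\in\R^{M_\ell\times M_{\ell-1}}$ and biases $b^{(\ell)}\in\R^{M_\ell}$. Moore replaces each neuron by a spin and scales the parameters down from one layer to the next.

\begin{definition}[Correspondence, {\cite[Definition 3.1]{moore}}]
The circuit with \textit{temperature gradient} $\delta$ has layers of spins $\sigma^{(\ell)}\in\Sigma^{M_\ell}$, inputs $X=\sigma^{(0)}$, outputs $Y=\sigma^{(L)}$, and Hamiltonian
\begin{align}
H_\delta(\sigma)=-\sum_{\ell=1}^{L}\delta^{\ell-1}\,\sigma^{(\ell)}\cdot\left(W^{(\ell)}\sigma^{(\ell-1)}+b^{(\ell)}\right).
\end{align}
\end{definition}

In the shallow case $L=2$ we call the three layers $x$, $a$ and $y$, and we abbreviate
\begin{align}
r:=W^{(1)}x+b^{(1)},\qquad z(a):=W^{(2)}a+b^{(2)},\qquad u(x):=z(\tanh r).
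\end{align}
The $\tanh$ network then computes $\phi_{W,b}(x)=\tanh u(x)$, while the circuit at $\beta=1$ has the distribution
\begin{align}
\label{eq:law}
\mathbb{P}[a,y\mid X=x]\;\propto\; e^{a\cdot r}\,e^{\delta\,y\cdot z(a)}.
\end{align}

Informally, the outputs are weak probes of the hidden layer. Left alone, the hidden spins have mean $\tanh r$, which is exactly the hidden activation of the network. A weak probe responds linearly to its field $z(a)$, so it detects only the mean of that field, which is $u(x)$. The next section makes this precise.

\section{High Temperature Circuits Compute Shallow $\tanh$ Networks}
\label{sec:main}

\begin{theorem}[Moore {\cite[Theorem 5.1]{moore}}]
\label{thm:main}
Let $f:\Sigma^{M_0}\to\Sigma^{M_2}$, and let $\phi_{W,b}$ be a shallow $\tanh$ network such that, for some $\epsilon<1$,
\begin{align}
\label{eq:trained}
\max_{x\in\Sigma^{M_0}}\|f(x)-\phi_{W,b}(x)\|_\infty<\epsilon.
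\end{align}
Then there is a $\Delta>0$ such that, whenever $0<\delta<\Delta$, the circuit $H_\delta$ at $\beta=1$ satisfies $\sgn\langle Y\mid X=x\rangle=f(x)$ for all $x\in\Sigma^{M_0}$.
\end{theorem}

Only the sign of an average is at stake, so we will be able to discard its normalizing factor and differentiate what remains.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

\begin{proof}
Fix an input $x$ and an output index $i$. Let $\E$ denote expectation under \eqref{eq:law} with $\delta=0$. That distribution is proportional to $\prod_k e^{a_kr_k}$, so the hidden and output spins are all independent, with $\E[a_k]=\tanh r_k$ and $\E[y_j]=0$. For general $\delta$, \eqref{eq:law} gives
\begin{align}
\langle Y_i\mid X=x\rangle=\frac{g(\delta)}{\E\big[e^{\delta\,y\cdot z(a)}\big]},\qquad\text{where}\quad g(\delta):=\E\big[y_i\,e^{\delta\,y\cdot z(a)}\big].
\end{align}
The denominator is positive, so the average has the sign of $g(\delta)$. Now $g$ is a finite sum of exponentials, with $g(0)=\E[y_i]=0$ and
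\begin{align}
\label{eq:derivative}
g'(0)=\sum_{j}\E[y_iy_j]\,\E[z_j(a)]=\E[z_i(a)]=z_i(\tanh r)=u_i(x).
\end{align}
Here we used, in order, that $y$ is independent of $a$, that $\E[y_iy_j]$ is $1$ for $j=i$ and $0$ otherwise, and that $z$ is affine.

By \eqref{eq:trained}, $\tanh u_i(x)$ is at distance less than $1$ from $f_i(x)\in\{\pm1\}$, so $u_i(x)$ is nonzero and has sign $f_i(x)$. Since $g(\delta)/\delta\to u_i(x)$ as $\delta\to0$, the sign of $g$ is $f_i(x)$ on some interval $(0,\Delta_{x,i})$. Let $\Delta$ be the least of the finitely many numbers $\Delta_{x,i}>0$.
\end{proof}

\subsection{Comparison with the Mean Field Argument}

It may be helpful to see why the four lemmas of \cite{moore} are no longer needed. Lemma 5.3 there proves uniqueness of the mean field solution by a contraction argument, and Lemma 5.4 proves its accuracy by a Legendre transform and the Plefka expansion. Neither is needed here, because no mean field solution is introduced. Lemma 5.5 adds an extra spin to handle biases that scale with $\delta$. Here those biases are just the constant term of $z$. Lemma 5.6 bounds the influence of the outputs on the hidden layer. Here every expectation in \eqref{eq:derivative} is taken at $\delta=0$, where there is no such influence.

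\section{Zero-Temperature Circuits Compute Deep Sign Networks}
\label{sec:deep}

The second theorem of \cite{moore} is proved there by induction over the layers, with a geometric series bounding the energy of all later layers. We keep the idea that earlier layers dominate later ones, but apply it to just one spin.

Given an input $x$, the network with sign activation computes
\begin{align}
\sigma_*^{(0)}=x,\qquad v^{(\ell)}=W^{(\ell)}\sigma_*^{(\ell-1)}+b^{(\ell)},\qquad \sigma_*^{(\ell)}=\sgn v^{(\ell)}\qquad(1\le\ell\le L).
\end{align}

\begin{theorem}[Moore {\cite[Theorem 6.1]{moore}}]
\label{thm:deep}
Suppose that for every input $x$ all the $v^{(\ell)}_j$ are nonzero and $\sigma_*^{(L)}=f(x)$. Then for every sufficiently small $\delta>0$, the Hamiltonian $H_\delta$ implements $f$ in the zero-temperature sense, and $(H_\delta,\beta)$ implements $f$ in the high-temperature sense for all sufficiently large $\beta$.
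\end{theorem}

\begin{proof}
Let $K>0$ be the minimum of $|v_j^{(\ell)}|$ over all $x$, $\ell$ and $j$. Take $\delta>0$ with $\delta\|W^{(\ell)}\|_1<K$ for $2\le\ell\le L$. Fix $x$, and let $\sigma\ne\sigma_*$ be a configuration with input $x$. Choose a spin $\sigma_j^{(\ell)}$ that disagrees with $\sigma_*$, with $\ell$ as small as possible. Since $\sigma^{(\ell-1)}=\sigma_*^{(\ell-1)}$, the terms of $H_\delta(\sigma)$ containing this spin add up to
\begin{align}
-\delta^{\ell-1}\sigma_j^{(\ell)}\left[v_j^{(\ell)}+\delta\sum_k W^{(\ell+1)}_{kj}\sigma^{(\ell+1)}_k\right],
\end{align}
where the sum is absent if $\ell=L$. The second term in the bracket has absolute value less than $K$. The bracket therefore has the sign of $v_j^{(\ell)}$, which is $-\sigma_j^{(\ell)}$, and flipping the spin strictly lowers the energy.

Thus $\sigma_*$ is the unique minimizer among the finitely many configurations with input $x$. Its probability tends to $1$ as $\beta\to\infty$, and in particular $\langle Y\mid X=x\rangle\to f(x)$. There are finitely many inputs, so both claims follow.
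\end{proof}

\section{Practical Concerns: Choosing the Temperature Gradient}
\label{sec:practical}

Theorem~\ref{thm:main} does not say how small $\delta$ must be. This matters in practice, because the output averages shrink with $\delta$ and become harder to measure. Summing over the hidden spins yields a second, slightly longer proof that supplies a value. Keep the hypotheses of Theorem~\ref{thm:main}, with $\beta=1$, and define
\begin{align}
\gamma:=\min_{x,i}f_i(x)\,u_i(x),\qquad \kappa:=\|W^{(2)}\|_\infty\|W^{(2)}\|_1,\qquad \eta:=\min_{x,i}f_i(x)\,\langle Y_i\mid X=x\rangle.
\end{align}
The margin $\gamma$ exceeds $\arctanh(1-\epsilon)>0$ by \eqref{eq:trained}. The quantity $\eta$ is the \textit{worst case correctness} of \cite[Section 4.1]{moore}, and it is positive exactly when the circuit implements $f$ in the high-temperature sense.

\begin{proposition}[Explicit Temperature Gradient]
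\label{prop:explicit}
For all $\delta>0$ and all $x$ and $i$,
\begin{align}
\label{eq:sandwich}
\tanh\left(\delta u_i(x)-\kappa\delta^2\right)\le\langle Y_i\mid X=x\rangle\le\tanh\left(\delta u_i(x)+\kappa\delta^2\right).
\end{align}
Consequently $\eta\ge\tanh(\gamma\delta-\kappa\delta^2)$, and Theorem~\ref{thm:main} holds with $\Delta=\gamma/\kappa$ (with any $\Delta$ if $\kappa=0$).
\end{proposition}

\begin{proof}
Write $V=W^{(2)}$. Summing \eqref{eq:law} over $a$ gives $\mathbb{P}[y\mid X=x]\propto e^{F(y)}$, where
\begin{align}
F(y):=\delta\,b^{(2)}\cdot y+\sum_k\log\cosh\left(r_k+\delta(V^Ty)_k\right).
\end{align}
This formula makes sense for real $y$, and its gradient is
\begin{align}
\label{eq:gradient}
\nabla F(y)=\delta\left[b^{(2)}+V\tanh\left(r+\delta V^Ty\right)\right].
\end{align}
On the cube $[-1,1]^{M_2}$ we have $\|V^Ty\|_\infty\le\|V\|_1$. Since $\tanh$ is $1$-Lipschitz, it follows that $|\partial_iF-\delta u_i(x)|\le\kappa\delta^2$ throughout the cube.

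Condition on all outputs other than the $i$th, and let $y^\pm$ be the two remaining output states, with $y_i^\pm=\pm1$. The conditional mean of $Y_i$ is $\tanh\big(\tfrac12(F(y^+)-F(y^-))\big)$. By the mean value theorem this equals $\tanh\partial_iF(\xi)$ for some $\xi$ on the segment from $y^-$ to $y^+$, so it lies between the two bounds in \eqref{eq:sandwich}. Averaging over the other outputs proves \eqref{eq:sandwich}. The bound on $\eta$ follows because $\tanh$ is odd and increasing.
\end{proof}

For example, when $\kappa>0$ the choice $\delta=\gamma/(2\kappa)$ guarantees $\eta\ge\tanh(\gamma^2/(4\kappa))$. A particular network may tolerate a much larger $\delta$, but no larger multiple of $\gamma/\kappa$ works for all networks.

\begin{proposition}[Sharpness of the Constant]
For every $\lambda>1$ there are a network and a function $f$ satisfying \eqref{eq:trained} for some $\epsilon<1$, such that $\eta<0$ at $\delta=\lambda\gamma/\kappa$.
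\end{proposition}

\begin{proof}
Choose a positive integer $n$ with $\mu:=\lambda(n-2)/n>1$, and then $t>0$ so small that $\tanh(\mu t)>t$. Use one hidden neuron and $n$ outputs, with
\begin{align}
W^{(1)}=0,\qquad b^{(1)}=0,\qquad W^{(2)}=(1,\dots,1)^T,\qquad b^{(2)}=(t,-B,\dots,-B)^T,
\end{align}
where $B\ge t$. Then $u(x)=b^{(2)}$, so \eqref{eq:trained} holds for $f\equiv(1,-1,\dots,-1)$ and any $\epsilon\in(1-\tanh t,1)$. We have $\gamma=t$ and $\kappa=n$, so $\delta=\lambda t/n$ does not depend on $B$.

As $B\to\infty$, \eqref{eq:sandwich} shows that the event $y_2=\dots=y_n=-1$ has probability tending to $1$. For these values of $y_2,\dots,y_n$ and any $y_1\in[-1,1]$, \eqref{eq:gradient} gives
\begin{align}
\partial_1F(y)=\delta\left[t-\tanh\big(\delta(n-1-y_1)\big)\right]\le\delta\left[t-\tanh(\mu t)\right]<0.
\end{align}
As in the previous proof, the mean of $Y_1$ conditional on this event is then at most a negative constant independent of $B$. Hence $\langle Y_1\mid X=x\rangle<0$ for large $B$, although $f_1(x)=1$.
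\end{proof}

\section{Conclusions}

The correspondence between shallow networks and Ising circuits rests on two exact facts: an isolated spin in a field $h$ has mean $\tanh h$ at $\beta=1$, and expectation commutes with affine maps. Equation \eqref{eq:derivative} combines them, and no theory of the interacting system is required.

Some of the practical questions in \cite{moore} are not settled by these arguments. Proposition~\ref{prop:explicit} gives a safe value of $\delta$, but it does not locate the pair $(\delta,\beta)$ that maximizes $\eta$. Its constant $\kappa$ also ignores all cancellation between weights of opposite sign. It would be interesting to know how much larger $\delta$ can be for the wide networks that training actually produces.

\end{document}
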